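# Complete Identification of Causal Effects in Acyclic Linear SEMs Where Descendants Are Confounded Only with the Treatment

Claude

*Autonomous unpublished manuscript*

## Abstract

Chan and Kuroki (2010) showed that a descendant of a treatment can act as an instrumental variable, and asked whether the resulting criteria are complete. We determine exactly what descendants can identify in acyclic linear Structural Equation Models (SEMs) in which the descendants of a treatment $X$ are confounded with no variable other than $X$. The directed edges are arbitrary, and so is the confounding among $X$ and its non-descendants. For every direct effect on a descendant, and every total effect of $X$, we give necessary and sufficient graphical conditions for generic identification and for identification up to finitely many values. The conditions can be checked in deterministic polynomial time, and they identify effects in diagrams that contain no instrumental variable. As a consequence, we classify every direct effect in acyclic models whose bi-directed edges form vertex-disjoint stars.

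## 1 Introduction

Linear SEMs express causal assumptions as missing edges in a path diagram. The identification problem asks which effects these assumptions allow us to recover from the covariance matrix. Many sufficient graphical conditions are known, but their failure does not show that an effect is beyond reach.

Chan and Kuroki (2010) observed that variables downstream of a treatment can replace a conventional instrument. Their method needs a total effect that has already been identified. If the treatment is confounded with all of its descendants, there may be no such effect to start from, although the descendants taken together still determine the answer.

We give a complete solution when all confounding of the descendants involves the treatment. This assumption allows treatment assignment to depend on the error of every outcome, and it allows the outcomes to affect each other in any acyclic pattern. We encode the missing directed edges as signed intervals of integers and merge these intervals by two counting rules. A direct effect is identified exactly when the interval just before it or the one just after it has been merged (Theorem 1). The same computation decides the total effects of the treatment (Theorem 2), and a third rule decides finite ambiguity (Theorem 3).

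The main difficulty is necessity. When the rules stop, the remaining equations may be as numerous as the unknowns, so counting dimensions does not show that identification fails. We prove that a second real model exists for an open set of parameters.

Section 2 fixes terminology and Section 3 reviews earlier work. Section 4 derives the new results, and Section 5 discusses their scope.

## 2 Preliminaries

A *path diagram* $G$ has directed edges, which form no cycle, and bi-directed edges. It represents the equations

$$V=\sum_{P\in \mathrm{pa}(V)}\alpha_{vp}P+\epsilon_v. \tag{1}$$

The errors have mean zero and a positive definite covariance matrix. Two errors may be correlated only if a bi-directed edge joins their variables. A *district* is a connected component of the bi-directed part.

The coefficient $\alpha_{vp}$ is a *direct effect*. The *total effect* $\tau_{yv}$ is the sum, over directed paths from $V$ to $Y$, of the products of their coefficients, with $\tau_{yy}=1$. Descendants are always proper descendants.

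Only the covariance matrix $\Sigma$ is observed. The *fibre* of a parameter value is the set of parameter values with the same $\Sigma$. An effect is *identified* if it is constant on the fibre of almost every parameter value. It is *finitely identified* if it takes finitely many values there.

By the Jacobian criterion for algebraic dependence, an effect is finitely identified exactly when its differential vanishes on the tangent space of the fibre at a generic parameter value. Otherwise it takes infinitely many values on almost every fibre.

## 3 Previous Results on Parameter Identification

Sufficient conditions include IV-pairs (Brito and Pearl 2002), descendant instruments (Chan and Kuroki 2010), the half-trek criterion (Foygel et al. 2012), auxiliary variables and cutsets (Chen et al. 2017; Kumor et al. 2020), and determinantal instruments (Weihs et al. 2018). General decision procedures take exponential time (Dörfler et al. 2024).

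Efficient complete criteria are known for special classes. When the directed edges form a tree, there is a randomized algorithm (Gupta and Bläser 2024) and a graphical criterion (van der Zander 2027). Tian (2009) allows arbitrary directed edges, but excludes any variable that is confounded with two later, mutually unconfounded variables. That excluded configuration is the subject of this paper.

Our problem is also related to models with one latent source. For these, Stanghellini and Wermuth (2005) and Leung et al. (2016) gave sufficient conditions for finite identification of the whole model, and the latter gave a separate necessary condition. The use of sign parity goes back at least to Vicard (2000). Zhou et al. (2024) use several outcomes that do not affect one another to remove confounding.

We use two known results.

**Lemma 1** (Rado 1942; Lovász 1977). *Generic vectors $g_i$ chosen from subspaces $E_i$ are linearly independent if and only if $\dim\sum_{i\in Q}E_i\ge |Q|$ for every set $Q$ of indices.*

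**Lemma 2** (Tian 2005; see Drton 2018). *For a district $C$, let $G_C$ consist of $C$, its parents, the directed edges into $C$ and the bi-directed edges within $C$. A direct effect on a member of $C$ is identified, or finitely identified, in $G$ if and only if it is so in $G_C$.*

## 4 New Results on Parameter Identification

Our approach is to build one instrument from all the descendants and to ask which of its weights the data determine.

### 4.1 An Instrument Built from Descendants

**Example 1.** The second example of Chan and Kuroki has edges $X\to Y_1\to M\to Y_2$, $X\leftrightarrow Y_1$ and $X\leftrightarrow Y_2$. There is no IV-pair for $X\to Y_1$. However, some linear combination of the four variables is uncorrelated with every error except $\epsilon_x$, and it would be an instrument if its weights were known.

**Definition 1.** *A variable $X$ is a hub if every bi-directed edge at a descendant of $X$ has $X$ as its other endpoint.*

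Fix a hub $X$. Choose a topological order in which exactly the descendants of $X$ come after $X$. Let $Y_1,\dots,Y_m$ be the descendants joined to $X$ by bi-directed edges, in this order, with errors $\epsilon_1,\dots,\epsilon_m$. The error of any other descendant equals its residual after regression on the earlier variables, so its incoming effects are identified.

Let $\eta_0$ be the residual of $X$ on the earlier variables, and put $\kappa=1/\mathrm{var}(\eta_0)$. Let $d_k\eta_k$ be the corresponding residual of $Y_k$, where $d_k>0$ and $\mathrm{var}(\eta_k)=1$. These residuals are mutually uncorrelated and are determined by $\Sigma$. For a vector $\rho=(\rho_1,\dots,\rho_m)$, put

$$\rho_0=1,\qquad s_k=1+\kappa\sum_{l=1}^k\rho_l^2,\qquad W_k=\sum_{l=0}^k\rho_l\eta_l .$$

There is a unique $\rho$ such that

$$\epsilon_k/d_k=\eta_k-\kappa\,\frac{\rho_k}{s_{k-1}}\,W_{k-1}\qquad(1\le k\le m). \tag{2}$$

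To see this, note that $\mathrm{var}(W_k)=s_k/\kappa$. Hence an error of the form (2) is uncorrelated with $W_l$ for every $l\ge k$. Since $X$ is a hub, $\epsilon_k/d_k-\eta_k$ lies in the span of $\eta_0,\dots,\eta_{k-1}$ and is uncorrelated with $\epsilon_1,\dots,\epsilon_{k-1}$. By induction it is a multiple of $W_{k-1}$, and this multiple defines $\rho_k$. Conversely, errors of the form (2) have all the required zero covariances.

Formula (2) is a rank-one modification of a Cholesky factorization (Gill et al. 1974), and $W_m$ is the instrument of Example 1. We use $\kappa,d,\rho$ as coordinates in place of $\mathrm{var}(\epsilon_x)$, $\mathrm{var}(\epsilon_k)$ and $\mathrm{cov}(\epsilon_k,\epsilon_x)$. Changing $\kappa$ alone leaves the regression coefficients of $X$ unchanged.

Now fix a variable $V$. Write $z_k$ for its coefficient in $\eta_k$ and $\ell_k$ for its coefficient in $\epsilon_k/d_k$. Then

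$$\ell_k=z_k-\kappa b_k,\qquad b_k=\frac{\rho_kh_{k-1}}{s_{k-1}},\qquad h_k=\sum_{l=0}^k\rho_lz_l . \tag{3}$$

Primes will denote these expressions at another vector $\rho'$, with $z$, $d$ and $\kappa$ fixed. Every model in the fibre gives a vector $\rho'$ with $\ell'_k=0$ whenever $V$ is neither $Y_k$ nor a parent of $Y_k$. Conversely, every real $\rho'$ with this property gives a model in the fibre: define the errors of the $Y_k$ by (2) and keep all other errors.

Let $C_0$ be the district of $X$ in the subgraph on $X$ and its non-descendants, and let $\Omega_0$ be the error covariance matrix of that subgraph. Then $\eta_0$ is proportional to $\sum_v(\Omega_0^{-1})_{xv}\epsilon_v$. Thus $z_0$ is generically non-zero exactly when $V$ is a member or a parent of $C_0$.

**Definition 2.** *Let $J(V)$ contain $0$ if $V$ is a member or a parent of $C_0$. Let it contain $k\ge1$ if $V=Y_k$ or $V\to Y_k$. A stop of $V$ is an index $k\le m$ outside $J(V)$ that exceeds $\min J(V)$. The runs of $V$ are*

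- *$\{\min J(V),\dots,k-1,-k\}$, where $k$ is the first stop;*
- *$\{-j,j+1,\dots,k-1,-k\}$, where $j<k$ are consecutive stops.*

*If $J(V)$ is empty, $V$ has no runs. Runs of different variables are counted separately, even when they are equal as sets.*

Put $p_k=s_{k-1}/\rho_k$ and $q_k=s_k/\rho_k$, with $q_0=1$. These functions satisfy

$$q_k=p_k+\kappa\rho_k\quad(k\ge1),\qquad \rho_kq_k=\rho_{k+1}p_{k+1}\quad(k\ge0). \tag{4}$$

Each element $a$ of a run receives a function $f_a$ of $\rho$ and a coefficient $u_a$:

| Element $a$ | $f_a$ | $u_a$ |
|---|---|---|
| $k\ge0$ | $\rho_k$ | $z_k$ |
| initial $-j$ | $q_j$ | $b_j$ |
| final $-k$ | $p_k$ | $-b_k$ |

At a stop $j$ we have $z_j=\kappa b_j$, so the condition $\ell'_j=0$ reads $b'_j=b_j$. Generically $b_j\ne0$, by Lemma 3 below. The condition then forces $\rho'_j\ne0$, and it gives $h'_{j-1}=b_jp'_j$ and $h'_j=b_jq'_j$. Taking the stops in order, we find that the conditions on $\rho'$ are exactly

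$$\sum_{a\in S}u_af_a(\rho')=0\qquad\text{for every run }S. \tag{5}$$

Consider an edge $V\to Y_i$. If $j$ is the last stop of $V$ before $i$, put $U=\{-j,j+1,\dots,i-1\}$. If there is no such stop, put $U=\{\min J(V),\dots,i-1\}$, which may be empty. If $k$ is the first stop after $i$, put $D=\{i,\dots,k-1,-k\}$, so that $U\cup D$ is a run.

The *upper set* of the edge is $U\cup\{-i\}$. Its *lower set* is $\{-i\}\cup D$, and is defined only when $D$ is. In both sets $-i$ carries the function $p_i$. For a solution of (5),

$$\alpha'_{y_iv}-\alpha_{y_iv}=\kappa d_i(b'_i-b_i),\qquad b'_i=\frac{\rho'_i}{s'_{i-1}}\sum_{a\in U}u_af_a(\rho'). \tag{6}$$

Equations (3) and (5) still make sense at $\kappa=0$, with $z$ computed from $\ell$. We will use this limit in Section 4.3.

**Lemma 3.** *Fix $\kappa\ge0$, $d$, a vector $\rho$ with non-zero entries, and generic parameters for $X$ and its non-descendants. Prescribe for each run a vector with non-zero entries that satisfies (5) at $\rho$. There are edge coefficients for which every run's coefficient vector is a non-zero multiple of the prescribed one. The coefficients in any set $U$ that lies in no run can simultaneously be made generic up to scale.*

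*Proof.* Different variables $V$ have disjoint sets of outgoing edge coefficients. By (3), these coefficients let us choose the $z_k$ with $k\in J(V)$ freely, in increasing order. The only exception is a first entry $z_0$, or $z_k=1/d_k$ when $V=Y_k$, which is fixed and non-zero.

Treat the runs of $V$ in order. Scale each prescribed vector to match the run's first coefficient, and choose its interior coefficients accordingly. The last coefficient then matches by (5), and it supplies a non-zero first coefficient for the next run. The entries after the last stop remain free. ∎

Thus the equations (5) behave like independent generic hyperplanes through the true point.

Let $e_1,\dots,e_m$ be basis vectors, and put $e_0=0$ and $e_{-k}=-e_k$. Write $\langle S\rangle$ for the span of the differences $e_a-e_{a'}$ with $a,a'\in S$. For a family $Q$ of sets, write $\langle Q\rangle$ for the sum of these spans.

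**Lemma 4.** *At a point where all $\rho_k$ and $s_k$ are non-zero, identify $e_k$ with the covector $\frac12s_{k-1}\,d\log(\rho_k/p_k)$. If $a,a'$ are consecutive elements of a run or an upper set, with $|a|=k$ and $|a'|=k+1$, then*

$$s_k\,d\log(f_{a'}/f_a)=e_{a'}-e_a .$$

*Proof.* By (4), the ratio is $A_k^{\pm1}$ or $B_k^{\pm1}$, where

$$A_k=\frac{\rho_{k+1}}{\rho_k}=\frac{q_k}{p_{k+1}},\qquad B_k=\frac{\rho_{k+1}}{q_k}=\frac{\rho_k}{p_{k+1}}.$$

Since $A_kB_k=\rho_{k+1}/p_{k+1}$, we have $s_k\,d\log(A_kB_k)=2e_{k+1}$. For $k\ge1$, put $x=\rho_k/p_k$. Then $B_k/A_k=x/(1+\kappa x)$ and $1+\kappa x=s_k/s_{k-1}$, so $s_k\,d\log(B_k/A_k)=2e_k$. This also holds for $k=0$, where $A_0=B_0$. Adding and subtracting the two identities gives the claim. ∎

The covectors $e_k$ are triangular in the $d\rho_k$, so they form a basis. By Lemmas 3 and 4, the differentials of the equations (5) at $\rho$ are independent generic choices from the spaces $\langle S\rangle$, up to scale.

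### 4.2 Two Rules for Identification

**Example 2.** Let $m=5$, with no variables besides $X=Y_0$ and $Y_1,\dots,Y_5$. Draw $Y_j\to Y_k$ whenever $k-j$ is positive and odd. There is no IV-pair, and the half-trek criterion has no node at which to start. The runs are

$$\{0,1,-2\},\ \{-2,3,-4\},\ \{1,2,-3\},\ \{-3,4,-5\},\ \{2,3,-4\},\ \{3,4,-5\}.$$

They give six equations in five unknowns. We will see that the extra equation makes the solution unique.

**Definition 3.** *Maintain a family $P$ of settled runs, initially empty, and call the other runs free. The classes are the parts of the finest partition of $\{-m,\dots,m\}$ in which each settled run lies in one part, and so does its negative. For a family $Q$ of free runs, let $c(Q)$ be the number of classes that it meets, and put*

$$r(Q)=\dim\langle P\cup Q\rangle-\dim\langle P\rangle.$$

*Apply the following rules for as long as possible.*

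1. *If some family has $r(Q)<|Q|$, settle an inclusion-minimal such family.*
2. *Otherwise, if some non-empty family has $c(Q)\le |Q|+1$, settle an inclusion-minimal such family.*

The function $r$ is the rank function of a signed graph, and depends only on $G$, the order and $P$. Both $r(Q)-|Q|$ and $c(Q)-|Q|$ are submodular. Submodular minimization (Grötschel et al. 1981), followed by deleting runs one at a time, finds the required minimal families. There are at most $m$ runs per variable, so the procedure takes deterministic polynomial time.

Taking absolute values of the classes partitions $\{0,\dots,m\}$ into intervals, which we call *blocks*. A block is *rigid* if it comes from one class equal to its own negative. Otherwise it comes from two opposite classes and is *flexible*. The block of $0$ is rigid.

A run *passes through* a block if it meets both neighbouring blocks. It then contains every positive index of that block.

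Let $\mathcal A$ be the set of $\rho'\in\mathbb C^m$ with all $s'_k\neq0$, and with $\rho'_k\ne0$ at every stop. Let $F_S(\rho')$ be the projective point with coordinates $f_a(\rho')$, $a\in S$. Put

$$\mathcal Z=\{\rho'\in\mathcal A: F_S(\rho')=F_S(\rho)\text{ for all }S\in P\}.$$

By Lemma 4, $\mathcal Z$ is a manifold near $\rho$ whose tangent space is the annihilator of $\langle P\rangle$. Call two functions *tied* if they are proportional on $\mathcal Z$. We need two facts.

**(a)** On $\mathcal Z$, the functions $f_a$ belonging to one block span a space of dimension at most two. The dimension is at most one if the block is rigid.

Indeed, for each pair $k,k+1$ in the block, a settled run fixes $A_k$ or $B_k$. In either case $(\rho_k,q_k)$ and $(\rho_{k+1},p_{k+1})$ span the same space, and (4) gives the first claim. A rigid block contains either the index $0$ or a pair for which both $A_k$ and $B_k$ are fixed. Then $\rho_k$ is tied to $q_k$ for some $k$ in the block.

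**(b)** Consecutive elements of a run or an upper set that lie in one class have tied functions.

In a rigid block this follows from (a). In a flexible block, their relative sign agrees with that of a settled run covering them, and that run fixes their ratio.

**Lemma 5.** *For almost all parameters, at every stage of the procedure, every solution of (5) in $\mathcal A$ lies in $\mathcal Z$.*

*Proof.* Assume this for $P$, and let $Q$ be the next family to be settled.

*Rule 1.* Let $Q_1$ be a proper subfamily of $Q$. By minimality, $r(Q_1)\ge|Q_1|$. By Lemma 4, the closure of the image of $(F_S)_{S\in P\cup Q}$ is irreducible of dimension $\dim\langle P\rangle+r(Q)$.

Fix the components indexed by $P\cup Q_1$ at their values at a generic $\rho$. What remains has dimension

$$r(Q)-r(Q_1)<|Q\setminus Q_1|.$$

Delete the points whose component for some $S\in Q\setminus Q_1$ equals $F_S(\rho)$. On the rest, the hyperplanes through $F_S(\rho)$ have no common point, so each generic equation from $Q\setminus Q_1$ lowers the dimension by one. No point survives. Hence no solution agrees with $\rho$ on exactly the runs in $Q_1$. As $Q_1$ was arbitrary, every solution agrees with $\rho$ on all of $Q$.

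*Rule 2.* Every block strictly between the extreme blocks of $Q$ is passed through. Otherwise $Q$ splits into a left family and a right family that share at most two classes, and minimality gives $c(Q)\ge|Q|+2$.

Let $\mathcal F$ be the span on $\mathcal Z$ of the functions occurring in $Q$. We claim that $\dim\mathcal F\le c(Q)$. By (a), it suffices to consider a flexible block in which $Q$ meets only one class. By (b), the functions of any one run in that block are tied.

- If the block is interior, a run passing through it shows that this class contains all its positive indices. All runs then use tied functions $\rho_k$ there.
- If it is the leftmost block, with last index $k$, every run meeting it continues to the right, since Rule 1 does not apply. All these runs contain the same one of $k,-k$, with the same function.
- The rightmost block is treated symmetrically.

This proves the claim.

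Since Rule 1 does not apply, Lemma 1 shows that the $|Q|$ equations have independent differentials along $\mathcal Z$. They are therefore independent elements of $\mathcal F$, which has dimension at most $|Q|+1$. Evaluation at any solution annihilates them, so it is proportional on $\mathcal F$ to evaluation at $\rho$. The factor is non-zero because $p'_k\ne0$ at stops. ∎

Now run the procedure to its end. If the upper set of an edge lies in one class, then (b) and (6) give $b'_i=b_i$.

If its lower set lies in one class, that class contains both $i$ and $-i$, so its block is rigid. By (5), the sum over $U$ in (6) equals minus the sum over $D$. By (a), we again have $b'_i=b_i$.

In both cases the effect is identified. It is also a rational function of $\Sigma$. Indeed, in the unknowns $\rho'_k/d_k$, the conditions $\ell'_k=0$ and the effect are defined over $\mathbb Q(\Sigma)$. At algebraically independent parameters, the common value of the effect on all complex solutions is fixed by every automorphism of $\mathbb C$ over $\mathbb Q(\Sigma)$. It therefore belongs to that field.

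### 4.3 Completeness of the Rules

When the procedure stops, every non-empty family of free runs satisfies

$$r(Q)\ge|Q|,\qquad c(Q)\ge|Q|+2. \tag{7}$$

Assign a number $\varphi_a$ to each class, with $\varphi_{-a}=1/\varphi_a$. Give the flexible blocks generic values. Give the rigid blocks the values $+1,-1,+1,\dots$ from left to right, beginning with the block of $0$. Distinct classes in the same block or in adjacent blocks then have distinct values.

In the next lemma, the vectors $e_a$ are taken modulo $\langle P\rangle$. Thus $e_a=0$ in a rigid block, and each flexible block contributes one basis vector, up to sign.

**Lemma 6.** *For each free run $S$, choose generic real coefficients subject to $\sum_{a\in S}u_a=\sum_{a\in S}u_a\varphi_a=0$. Then the vectors $\sum_{a\in S}u_a\varphi_ae_a$ are linearly independent.*

The first step of the proof is a contact-locus argument (cf. Chiantini and Ciliberto 2002). Its use here is guided by the classification of sparse polynomial systems with one solution (Esterov and Gusev 2015; Esterov 2019).

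*Proof.* Real choices are Zariski dense, so we may work over $\mathbb C$, with multiplicatively independent values on the flexible blocks. Add together the coefficients that belong to one class, and regard each run as a set of classes, which we call *points*. Suppose that $Q$ is a minimal dependent family.

*Step 1: a dependence produces a curve.* Consider triples $(x,y,u)$ as follows. Both $x$ and $y$ assign non-zero numbers to points, with reciprocal values at opposite points. On the rigid blocks, $x$ has the alternating signs and $y$ equals $1$. We require $x/y$ to be non-constant on each run, and

$$u_S\cdot x=u_S\cdot y=0\qquad(S\in Q).$$

These triples form an irreducible manifold. Take a generic one and put $\varphi=x/y$.

Let $N(x)$ have rows $\sum_{a\in S}u_{S,a}x_ae_a$, and define $N(y)$ likewise. They are generic instances of the vectors in the lemma, for $\varphi$ and $1/\varphi$ respectively. By minimality, each has rank $|Q|-1$ and a left null vector with no zero entry. Call these null vectors $\mu(x)$ and $\mu(y)$.

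Differentiate the defining equations. The image of the differential of the projection $(x,y,u)\mapsto u$ has an annihilator spanned by the two independent vectors

$$n(x)=(\mu_S(x)\,x|_S)_{S\in Q},\qquad n(y)=(\mu_S(y)\,y|_S)_{S\in Q}.$$

By the constant rank theorem, this annihilator is locally constant along a fibre of the projection.

Keep $x$ and $u$ fixed, and move $y$ to a nearby solution $y'$. Then $n(y')$ is proportional to $n(y)+t\,n(x)$ for some $t=t(y')$. Consequently, on each run $S$, the ratio $y'_a/y_a$ is proportional to $1+t\gamma_S\varphi_a$, where $\gamma_S=\mu_S(x)/\mu_S(y)\neq0$.

The solutions $y'$ form a manifold with tangent space $\ker N(y)$. On it, the ratios of coordinates within runs have rank $r(Q)-|Q|+1\ge1$. They are all functions of $t$. Hence $r(Q)=|Q|$, and there is a curve of solutions $y(t)$.

Define a linear map $\psi$ by $\psi(e_a)=\frac{d}{dt}\log y_a(t)$. Write $[v]$ for the function $v/(1+tv)$. For distinct non-zero $v$, these functions are linearly independent. There are functions $\omega_S$ such that

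$$\psi(e_a)=\omega_S+[\gamma_S\varphi_a]\qquad(a\in S\in Q). \tag{8}$$

*Step 2: passing to a minimal family.* Replace $Q$ by a minimal non-empty subfamily with $r(Q)=|Q|$. Equation (8) still holds. By (7), every splitting into two non-empty families satisfies

$$\dim(\langle Q_1\rangle\cap\langle Q_2\rangle)=r(Q_1)+r(Q_2)-r(Q)\ge2. \tag{9}$$

It follows that the blocks met by $Q$ form an interval, and that each interior block is passed through. From now on we consider only these blocks. In each block, call the class of its smallest index the *positive* point. Every run passing through the block contains that point.

At most one block is rigid. To see this, let $\chi$ be the homomorphism from integer combinations of the symbols $[v]$ to $\mathbb C^*$ that sends $[v]$ to $v$. Take a rigid block with value $\sigma=\pm1$. At its point, $\psi(e_a)$ is an integer combination and $\chi(\psi(e_a))=\varphi_a/\sigma$. This property is preserved by negation and, by (8), by moving within a run. It therefore holds at every point. At the next rigid block it would give $1=-1$.

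In particular, $\varphi$ takes different values at different points.

*Step 3: clusters.* Begin with each run as its own *cluster*, and repeatedly merge clusters that share two points. If $a,a'$ are shared, (8) gives

$$[\gamma\varphi_a]-[\gamma\varphi_{a'}]=[\gamma'\varphi_a]-[\gamma'\varphi_{a'}].$$

This forces $\gamma=\gamma'$, and then $\omega=\omega'$. So (8) holds with one pair $(\omega,\gamma)$ on each cluster. Distinct clusters share at most one point.

If $a$ belongs to one cluster and $-a$ to another, then $\omega+\omega'=-[\gamma\varphi_a]-[\gamma'/\varphi_a]$. Therefore:

$$\text{for two given clusters, there are at most two such points }a. \tag{10}$$

*Step 4: a central block.* Call a block *full* if it is rigid or if some cluster contains both its points. Write $e_\beta$ and $\varphi_\beta$ for the vector and value at the positive point of block $\beta$. Call adjacent flexible blocks $\beta,\beta+1$ a *double pair* if both $e_{\beta+1}-e_\beta$ and $e_{\beta+1}+e_\beta$ occur, up to sign, as differences within runs.

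We claim that there is a block $\beta_*$ such that no other block is full and every double pair contains $\beta_*$. If there is no full block and no double pair, any block will do.

Otherwise, (8) makes $2\psi(e_\beta)$ an integer combination of symbols for some block, and hence for every block. The set $Z$ of numbers whose symbols have odd coefficients does not depend on $\beta$. It has the following forms:

- A rigid block gives $Z=\emptyset$.
- A full flexible block $\beta$ gives two numbers with ratio $\varphi_\beta^{\pm2}$.
- A double pair gives the symmetric difference of a pair with ratio $\varphi_{\beta+1}/\varphi_\beta$ and a pair with ratio $\varphi_{\beta+1}\varphi_\beta$. This consists either of four numbers, or of two numbers with ratio $\varphi_\beta^{\pm2}$ or $\varphi_{\beta+1}^{\pm2}$.

If $|Z|\le2$, these descriptions determine $\beta_*$. If $|Z|=4$, no block is full, and different double pairs give different matchings of $Z$. Write two such matchings as $\{v_1,v_2\},\{v_3,v_4\}$ and $\{v_1,v_3\},\{v_2,v_4\}$. The identity

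$$(v_1/v_2)(v_4/v_3)=(v_1/v_3)(v_4/v_2)$$

shows that the two double pairs share a block. This proves the claim.

*Step 5: there is only one cluster.* Consider two runs passing through the same block $\beta<\beta_*$. They share its positive point. They also share a point of $\beta-1$, since this pair of blocks is not double. So they belong to one cluster.

If $\beta$ is interior and $\beta+1<\beta_*$, some run passes through both blocks. Otherwise, let $Q_1$ consist of the runs that meet a block before $\beta$, and let $Q_2$ be the rest. Their spans intersect within the span of $e_\beta$ and $e_{\beta+1}$, so (9) gives $e_\beta\in\langle Q_1\rangle$. But $Q_1$ contains no full block or double pair. Its span is generated by one vector $e_\delta\pm e_{\delta+1}$ for each adjacent pair of its blocks, and does not contain $e_\beta$.

Thus all runs passing through a block left of $\beta_*$ belong to one cluster. Every run has at least three points by (7), so only this cluster meets blocks left of $\beta_*-1$. The same holds on the right.

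Call the points of a cluster in blocks $\beta_*-1,\beta_*,\beta_*+1$ its *core*. Every other block is flexible and is met by one cluster in one point. Hence, for a cluster $C$, any vector in $\langle C\rangle\cap\langle Q\setminus C\rangle$ lies in the span of the differences of its core. It also lies in the sum of the corresponding spans for the other clusters.

Suppose that there are several clusters. By (9), each core has at least three points. There are two types:

- Type I contains both points of $\beta_*$ and at least one side point.
- Type II contains one point from each of the three blocks. Its middle point is positive, because a run through $\beta_*$ is needed to join its two sides.

At most one cluster has type I. Two clusters of type II have opposite points on both sides, which leaves no side point for a third cluster. So there are exactly two clusters, and one has a core $\{a,o,a'\}$, where $o$ is the positive point of $\beta_*$.

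The other core is $\{-a,o,-a'\}$, or consists of $o,-o$ and one or both of $-a,-a'$. By (10), the central block is not rigid and this core does not have four points. In the remaining cases, the differences of the two cores span distinct planes. These intersect in dimension at most one, contrary to (9).

Therefore $Q$ is a single cluster. At most one of its blocks is full, so the vectors of its points are affinely independent. This gives $c(Q)=r(Q)+1=|Q|+1$, contrary to (7). ∎

We now turn Lemma 6 into a second real model. For $\kappa$ near zero, define $\rho'=R(\kappa,\rho,\varphi)$ block by block, from left to right.

- On the block of $0$, put $\rho'_k=\rho_k$.
- On another rigid block, with first index $j$, put $\rho'_k=\varphi_k\rho_k\sqrt{s'_{j-1}/s_{j-1}}$. Then $s'_k/s_k$ is constant on the block, so all its ratios $A_k$ and $B_k$ are preserved.
- On a flexible block, with first index $j$, put $\rho'_j=\varphi_j\rho_j$. Determine each later entry by preserving the one ratio $A_k$ or $B_k$ that the settled runs fix.

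The map $R$ is analytic and satisfies all the settled equations. At $\kappa=0$ it gives $\rho'_k=\varphi_k\rho_k$.

Take $\kappa=0$ and $\rho=(1,\dots,1)$. Then $f_a(\rho)=1$ and $f_a(\rho')=\varphi_a$. By Lemma 6, there are coefficients for which both points solve (5) and the free equations have independent differentials in $\varphi$. The implicit function theorem lets us perturb these coefficients, adjusting $\varphi$, until all are non-zero. Lemma 3 then realizes them by edge coefficients.

Call this configuration the *base point*. A second application of the implicit function theorem gives a real solution $\rho'$ for all nearby parameters, including those with $\kappa>0$. So any continuous quantity that is non-zero at the base point stays non-zero on a non-empty open set of models.

Consider an edge whose upper set and lower set, if present, do not lie in single classes. Then $\varphi$ is non-constant on each of them. At the base point, $b'_i-b_i$ is a non-zero multiple of

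$$\Delta=\sum_{a\in U}u_a(\varphi_a-\varphi_{-i}).$$

We show that $\Delta$ is non-zero for a generic choice of the coefficients. If $D$ is undefined, this is immediate from Lemma 3.

Otherwise, suppose that $\Delta$ vanishes whenever $\sum u_a=\sum u_a\varphi_a=0$ on $S=U\cup D$. Then some affine function $g$ satisfies

$$g(\varphi_a)=\varphi_a-\varphi_{-i}\ \text{ on }U,\qquad g(\varphi_a)=0\ \text{ on }D.$$

- If $\varphi$ is constant on $S$, or non-constant on $D$, then $\varphi_a=\varphi_{-i}$ on $U$. So $\varphi$ is constant on the upper set.
- In the remaining case $S$ is free and meets at least three classes, so $\varphi$ is non-constant on $U$. Then $g(x)=x-\varphi_{-i}$, and $\varphi$ is constant on the lower set.

Both conclusions are contradictions. We may therefore choose the base point with $\Delta\ne0$, and (6) shows that the second model has a different effect. Together with Section 4.2, this proves the following theorem.

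**Theorem 1.** *Let $X$ be a hub of an acyclic path diagram, and compute the classes by Definition 3. The direct effect of an edge $V\to Y_i$ is identified if and only if its upper set or its lower set lies in one class. In that case it is a rational function of $\Sigma$. Otherwise it fails to be unique on a non-empty open set of parameters. The condition can be checked in deterministic polynomial time.*

In particular, the answer does not depend on the chosen order or on the choices made by the procedure.

In Example 1, the runs are $\{0,1,-2\}$ and $\{1,-2\}$. Rule 2 settles the second and then the first, which recovers the result of Chan and Kuroki. In Example 2, the six runs form a minimal family for Rule 1. All indices merge into one class, and all nine direct effects are identified.

### 4.4 Total Effects of the Treatment

Fix a descendant $Y$. Choose the order so that $Y$ and its ancestors precede the remaining descendants of $X$. The confounded descendants among $Y$ and its ancestors are then $Y_1,\dots,Y_n$ for some $n\ge0$.

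In the model given by $\rho'$, the variable $W'_m$ is uncorrelated with every error except that of $X$. Hence $\tau'_{yx}=\kappa\,\mathrm{cov}(Y,W'_m)$. Expanding $Y$ in the true errors and using (2), we obtain

$$\frac{\tau'_{yx}-\tau_{yx}}{\kappa}=\sum_{k=1}^n\tau_{yy_k}d_k\left[\rho'_k-\frac{\rho_k}{s_{k-1}}\Big(1+\kappa\sum_{l=1}^{k-1}\rho_l\rho'_l\Big)\right]. \tag{11}$$

If $n$ lies in the block of $0$, then (a) and Lemma 5 give $\rho'_k=\rho_k$ for all $k\le n$. So (11) vanishes, and rationality follows as in Section 4.2.

Otherwise, the first index $j$ outside that block satisfies $j\le n$ and $\varphi_j\ne1$. At the base point, the right side of (11) is

$$\sum_{k=1}^n\tau_{yy_k}d_k\rho_k(\varphi_k-1). \tag{12}$$

A small perturbation of the edge coefficients ensures that $\tau_{yy_j}\neq0$.

Now multiply both $\rho_j$ and $d_j$ by a positive number $t$, keeping the edge coefficients fixed. At $\kappa=0$, the equations for $\varphi$ depend on these parameters only through the products $\rho_k\ell_k$, which do not change. The $j$th term of (12) is multiplied by $t^2$, and the other terms are unchanged. For a suitable $t$, the sum is non-zero, and the second model has a different total effect. This gives our second theorem.

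**Theorem 2.** *Let $X$ be a hub of an acyclic path diagram, with the order and the index $n$ chosen as above. The total effect $\tau_{yx}$ is identified if and only if $n$ and $0$ lie in one class. In that case it is a rational function of $\Sigma$. Otherwise it fails to be unique on a non-empty open set of parameters.*

### 4.5 Finite Ambiguity and Several Treatments

**Example 3.** Let $m=4$. The parents of $Y_2$ and $Y_3$ are $X$ and $Y_1$, the only parent of $Y_1$ is $X$, and the only parent of $Y_4$ is $Y_1$. The procedure merges $\pm2,\pm3,\pm4$ and leaves the run $\{0,1,2,3,-4\}$ free. The edges $X\to Y_2$ and $X\to Y_3$ are identified through their lower sets. The edge $X\to Y_1$ is not identified, although the remaining equation restricts it to finitely many values.

To detect such cases, start again with no settled runs and use a single rule:

3. Settle an inclusion-minimal non-empty family with $r(Q)\le|Q|$.

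Let $E=\langle P\rangle$ when this rule stops. Let $\mathcal L$ be the span of the differentials of all the equations (5) at $\rho$.

Each settled family either is a single run with $r(Q)=0$, or has $r(Q)=|Q|$ and satisfies the condition of Lemma 1. Hence $E\subseteq\mathcal L$. Every remaining non-empty family satisfies

$$r(Q)\ge|Q|+1. \tag{13}$$

The free equations therefore cut $\mathcal Z$ transversally at $\rho$. So every vector annihilated by $\mathcal L$ is tangent to a curve of solutions. By Section 2, an effect is finitely identified exactly when its differential in $\rho'$ belongs to $\mathcal L$ generically.

For an edge $V\to Y_i$, consider the covectors

$$g=\sum_{a\in U}u_af_a\,d\log(f_a/p_i),\qquad \bar g=\sum_{a\in D}u_af_a\,d\log(f_a/p_i).$$

The differential of the effect is a non-zero multiple of $g$, and the differential of the run $U\cup D$ is $g+\bar g$. By Lemmas 3 and 4, up to scale, $g$ and $\bar g$ are independent generic choices from the spans of the upper and lower sets. If either span lies in $E$, then $g\in\mathcal L$.

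Suppose that neither span lies in $E$. If $U\cup D$ is a free run, replace it by the upper and lower sets, whose spans together contain its span. If it is settled, or $D$ is undefined, add the upper set to the free runs. In both cases (13) gives the condition of Lemma 1 modulo $E$ for the enlarged family. Therefore $g\notin\mathcal L$.

For a total effect, the differential of (11) vanishes on the fibre if $e_1,\dots,e_n\in E$. Suppose instead that $e_j\notin E$ for some $j\le n$. By (13) and Lemma 1, $e_j\notin\mathcal L$, and this also holds at $\kappa=0$. Choose a vector $w$ annihilated by $\mathcal L$ with $e_j(w)\neq0$.

At $\kappa=0$, the derivative of (11) along $w$ is $\sum_k\tau_{yy_k}d_k\rho_k\,e_k(w)$. The scaling used in Section 4.4 makes it non-zero. The generic dimension of $\mathcal L$ is the same for every $\kappa\ge0$, so the differential of (11) also lies outside $\mathcal L$ for generic $\kappa>0$. We have proved the following.

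**Theorem 3.** *Let $X$ be a hub of an acyclic path diagram, and compute $E$ by Rule 3. The direct effect of $V\to Y_i$ is finitely identified if and only if the span of its upper set or of its lower set lies in $E$. With the order of Theorem 2, $\tau_{yx}$ is finitely identified if and only if $e_1,\dots,e_n\in E$. Both conditions can be checked in deterministic polynomial time.*

Finally, suppose that every district of $G$ is a star. By Lemma 2, we may treat one district at a time, and its centre $X$ is then a hub. Theorems 1 and 3 classify the effects on leaves that descend from $X$. The effects on the other leaves are identified by regression.

It remains to treat the edges into $X$. Its possible errors are $\epsilon_x+\sum_s\delta_s\epsilon_s$, where $s$ ranges over the non-descendant leaves, subject to having coefficient zero on every non-parent of $X$. Let $H_{sv}$ be the coefficient of $V$ in $\epsilon_s$. The effect of a parent on $X$ is identified if its column of $H$ lies in the span of the non-parent columns. Otherwise it takes infinitely many values. Up to column scaling, the non-zero entries of $H$ are independent and generic, so bipartite matching decides this condition.

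**Corollary 1.** *Suppose that the bi-directed edges of an acyclic path diagram form vertex-disjoint stars. For every direct effect, one can decide in deterministic polynomial time whether it is identified, finitely identified but not identified, or not finitely identified.*

## 5 Discussion and Conclusion

When the treatment is a hub, two rules account for all generic identification of direct effects on its descendants and of its total effects. Rule 2 solves linear equations, as instrumental methods do. Rule 1 uses one equation beyond the number of unknowns to select a solution of a nonlinear system. Chan and Kuroki regarded agreement between two estimands as evidence for a model. Example 2 shows that a surplus equation can also be the reason that an effect is identified at all.

The conditions for identification use only second moments. They therefore apply to a binary treatment whose assignment depends on the errors of all its descendants, provided that the equations of the descendants are linear and the stated zero covariances hold.

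The results have three limits. They do not cover general diagrams in which descendants are confounded with each other or with non-descendants, such as the first example of Chan and Kuroki. When an effect is finitely identified but not identified, we prove non-uniqueness on an open set of parameters, and do not count the solutions. Finally, we decide whether a rational estimand exists but do not bound its size.

The independence of the equations in Lemma 3 rests on the past being summarized by one number, $h_k$. Two treatments confounded with common descendants require a two-dimensional summary, and finding a complete criterion for that case is a natural next problem.
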